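# Label Distributionally Robust Losses with a Margin: Exact Top-$k$ Excess Risk Bounds and the Limits of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Ying and Yang showed that their label distributionally robust (LDR) loss with KL regularization is top-$k$ consistent for every $k$, and they proposed a sufficient condition for general LDR losses. We replace these asymptotic statements by excess risk bounds and characterizations. (1) For the LDR-KL loss on $K$ classes we find the optimal top-$k$ excess risk bound, in closed form, for every temperature, every margin and all $2\le k\le K/2$. (2) For any symmetric uncertainty set and strictly convex regularizer we give a necessary and sufficient condition for top-$k$ consistency. It settles the consistency of the smooth top-$k$ SVM and top-$k$ entropy losses of Lapin, Hein and Schiele. (3) On the simplex, consistency for all margins is equivalent to strict convexity of the regularizer. This yields the exact parameter threshold for the adaptive LDR-KL loss.

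## 1. Introduction

A classifier with many classes is often trained once and then evaluated by its top-$k$ error for several values of $k$. Zhu, Ying and Yang (2023) studied this setting through LDR losses, which take a regularized worst case over weights on the labels. The family contains the multi-class SVM loss and the cross-entropy (CE) loss with a temperature $\lambda$ and a margin $c$. The latter is called LDR-KL.

Their Theorem 1 says that LDR-KL is All-$k$ consistent, that is, top-$k$ consistent for every $k$. Their Theorem 2 concerns strongly convex regularizers under two sign conditions. Their Theorem 5 treats an adaptive temperature, and needs $c=0$ when the prior temperature is finite. None of these results has a rate or a converse. We therefore ask: *how much top-$k$ error does a given excess LDR risk allow, and which LDR losses control it at all?*

Our answers are as follows.

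- **An exact bound (Theorem 1).** For LDR-KL, an excess top-$k$ error $\varepsilon$ forces an excess risk of at least $\lambda Z_\kappa(\varepsilon)\sim\lambda\varepsilon^2/(2\kappa)$, for an explicit function $Z_\kappa$. For $2\le k\le K/2$ we have $\kappa=1-(1-e^{-c/\lambda})/k$, and the bound is optimal at every $\varepsilon\in(0,1)$.
- **A criterion for each $k$ (Theorem 2).** For strictly convex regularizers, one concave maximization decides top-$k$ consistency. An excess risk bound holds whenever the answer is positive.
- **Converses (Theorems 3 and 4).** On the simplex, strict convexity is necessary for consistency at all margins. Without regularization, no symmetric uncertainty set gives All-$k$ consistency when $K\ge3$.
- **Adaptivity (Theorem 5).** The adaptive loss is consistent for all margins exactly when its parameters satisfy $\alpha\lambda_0\ge V_K$, where $V_K\sim\frac14\log^2K$. The earlier condition, for $c=0$, was $\alpha\lambda_0>\log K$.

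## 2. Related Work

**Top-$k$ consistency.** Lapin et al. (2018) proved that CE is top-$k$ calibrated and left the question open for their top-$k$ SVM and entropy losses. Yang and Koyejo (2020) showed that the non-smooth top-$k$ SVM losses are inconsistent, and Finocchiaro et al. (2022) determined what those losses learn. Zhu et al. (2023) treated one smoothed variant. Their sign conditions exclude the regularizer $\frac12\|\mathbf p\|_2^2$ used by Lapin et al.

**Excess risk bounds.** We use the framework of Zhang (2004), Bartlett et al. (2006) and Steinwart (2007). Mao et al. (2023a,b) obtained top-1 bounds for CE and related losses by moving softmax mass between two labels. The closest top-$k$ result is due to Mao et al. (2024, Theorem 5); see also Cortes et al. (2024). In our notation it reads $Z_1(\mathcal E_k/k)\le\mathcal E_\psi$ for CE without margin. Theorem 1 removes the division by $k$, but its main content is the exact effect of the margin. To capture that effect we move mass at all labels simultaneously.

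**General regularizers.** With zero margin and the full simplex, LDR losses are the Fenchel–Young losses of Blondel et al. (2020). Wang and Scott (2024) proved top-1 calibration for a class of these with strictly convex regularizers, and for regular margin losses. Pu et al. (2026) proved top-$k$ calibration of sparsemax and entmax. Khurana et al. (2025) gave calibration conditions for differentiable losses whose components have nonempty compact sets of minimizers.

Three ideas in our proofs come from earlier work. Nowak-Vila et al. (2019) and Blondel (2019) derive excess risk bounds from strong convexity. Bartlett et al. (2006) show that a kink at a tie destroys binary calibration. Nowak-Vila et al. (2022) describe the max-margin Bayes risk by couplings of the label distribution with itself.

## 3. The LDR Losses

**Notations.** Let $\Delta_K$ be the probability simplex, let $\mathbf q(\mathbf x)$ be the conditional label distribution, and let $1\le k<K$. A *top-$k$ set* of a vector consists of the indices of $k$ largest entries. For $|S|=k$ and scores $\mathbf f\in\mathbb R^K$, put
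$$\varepsilon(S,\mathbf q)=\max_{|S'|=k}\sum_{y\in S'}q_y-\sum_{y\in S}q_y,\qquad L(\mathbf f,\mathbf q)=\sum_yq_y\psi(\mathbf f,y),$$
and $\operatorname{Reg}(\mathbf f,\mathbf q)=L(\mathbf f,\mathbf q)-\inf_{\mathbf g}L(\mathbf g,\mathbf q)$.

For a predictor $f$, let $S(\mathbf x)$ be a top-$k$ set of $f(\mathbf x)$ under any measurable tie-breaking rule. The excess top-$k$ error and the excess risk are
$$\mathcal E_k(f)=\mathrm E\,\varepsilon(S(\mathbf x),\mathbf q(\mathbf x)),\qquad \mathcal E_\psi(f)=\mathrm E\operatorname{Reg}(f(\mathbf x),\mathbf q(\mathbf x)).$$

### 3.1 Definitions

For a margin $c\ge0$ and $\lambda\ge0$, the LDR loss is
$$\psi(\mathbf f,y)=\Phi\big(\mathbf f-f_y\mathbf 1+c(\mathbf 1-\mathbf e_y)\big),\qquad \Phi(\mathbf u)=\max_{\mathbf p\in\Omega}\ \langle\mathbf p,\mathbf u\rangle-\lambda R(\mathbf p).$$
Throughout, $\Omega\subseteq\{\mathbf p\ge0:\|\mathbf p\|_1\le1\}$ is compact and convex, $R$ is continuous, and both are invariant under permutations.

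We also assume that $\Omega$ contains a multiple of $\mathbf e_1$, possibly $\mathbf 0$. This says exactly that $\psi$ is bounded below, since otherwise $\psi(t\mathbf e_1,1)\to-\infty$ as $t\to\infty$.

Taking $\Omega=\Delta_K$ and $R(\mathbf p)=\mathrm{KL}(\mathbf p):=\sum_lp_l\log(Kp_l)$ gives
$$\psi^{\rm KL}_\lambda(\mathbf f,y)=\lambda\log\Big[\frac1K\Big(1+\sum_{l\ne y}e^{(f_l-f_y+c)/\lambda}\Big)\Big].$$

**Definition 1** (Yang and Koyejo, 2020). A loss is *top-$k$ consistent* if, for every distribution, $\mathcal E_\psi(f^{(n)})\to0$ implies $\mathcal E_k(f^{(n)})\to0$. It is *top-$k$ calibrated* if, for every $\mathbf q$, $\operatorname{Reg}(\mathbf f,\mathbf q)$ is bounded away from zero over all $\mathbf f$ having a top-$k$ set $S$ with $\varepsilon(S,\mathbf q)>0$.

LDR losses are Lipschitz, so consistency implies calibration: use a single input and break ties by vanishing perturbations. All proofs are in the appendix.

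### 3.2 The Exact Bound for LDR-KL

For $\kappa>0$, define the increasing convex function
$$Z_\kappa(\varepsilon)=\int_0^\varepsilon\operatorname{arsinh}\frac{t}{\kappa\sqrt{1-t^2}}\,dt,\qquad 0\le\varepsilon\le1 .$$

**Theorem 1.** *Let $\psi=\psi_\lambda^{\rm KL}$ with $\lambda>0$ and $c\ge0$. Put $\theta=1-e^{-c/\lambda}$ and $\kappa=\max\{1-\theta/k,\ 1/2\}$. For every distribution, every predictor $f$ and every $1\le k<K$,*
$$\lambda\,Z_\kappa\big(\mathcal E_k(f)\big)\le\mathcal E_\psi(f).$$
*Suppose that $2\le k\le K/2$, or that $k=1$ and $c\le\lambda\log2$. Then for every $\varepsilon\in(0,1)$, the infimum of $\mathcal E_\psi(f)$ over distributions and predictors with $\mathcal E_k(f)=\varepsilon$ equals $\lambda Z_\kappa(\varepsilon)$.*

**Remark:** As $\mathcal E_\psi\to0$, the bound reads $\mathcal E_k\le(1+o(1))\sqrt{2\kappa\,\mathcal E_\psi/\lambda}$. It does not depend on $K$. A margin strictly improves the guarantee, and the relative gain is of order $1/k$ however large the margin is.

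We do not claim optimality outside the stated range. For $k=1$, $K\ge4$ and $c>\lambda\log2$, Appendix A shows that the bound is within a factor $2$ of optimal as $\varepsilon\to0$.

### 3.3 Consistency of General LDR Losses

Let $\lambda>0$ and let $R$ be strictly convex. Then $\Phi$ is differentiable, and $\nabla\Phi(\mathbf u)$ is the unique maximizer in its definition. Consider the worst-case weights at a tie among $k+1$ labels:
$$\mathbf p^{(k)}=\arg\max\Big\{c\sum_{l=2}^{k+1}p_l-\lambda R(\mathbf p):\ \mathbf p\in\Omega,\ p_l=0\text{ for }l>k+1\Big\}.$$
Let $\rho_k=\inf\{\|\nabla\Phi(\mathbf u)\|_1:u_1=0,\ u_2,\dots,u_{k+1}\ge c\}$.

A *modulus* is a convex function $\delta$ on $[0,\infty)$, zero at $0$ and positive elsewhere, such that for all $\mathbf u$ and all $\mathbf p\in\Omega$,
$$\langle\mathbf p,\mathbf u\rangle-\lambda R(\mathbf p)\le\Phi(\mathbf u)-\lambda\delta(\|\mathbf p-\nabla\Phi(\mathbf u)\|_1).\tag{1}$$
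A modulus always exists (Appendix B). If $R$ is $\sigma$-strongly convex for the $\ell_1$ norm, one can take $\delta(r)=\sigma r^2/2$.

**Theorem 2.** *Let $\lambda>0$ and let $R$ be strictly convex. Then top-$k$ consistency, top-$k$ calibration and the condition $\mathbf p^{(k)}\ne\mathbf 0$ are equivalent. When they hold, $\rho_k>0$ and*
$$\lambda\,\delta\big(\rho_k\mathcal E_k(f)/2\big)\le\mathcal E_\psi(f).$$
*If $\Omega=\Delta_K$, they hold for all $k$ and $c$, and $\lambda\delta(\mathcal E_k(f))\le\mathcal E_\psi(f)$.*

**Remark:** Theorem 2 of Zhu et al. needs a condition of this kind. Take $K=3$, $\Omega=\{t\mathbf 1:0\le t\le1/3\}$ and $R(\mathbf p)=\|\mathbf p-\mathbf 1/3\|_2^2$. Their hypotheses hold, but $\mathbf p^{(1)}=\mathbf 0$, so the loss is not top-1 calibrated. Their application to a smoothed SVM loss is unaffected.

**Smooth top-$m$ losses.** The losses of Lapin et al. (2018), with parameter $1\le m<K$, put weights only on the $K-1$ labels other than $y$. The weights satisfy $\|\mathbf p\|_1\le1$, together with $0\le p_l\le\|\mathbf p\|_1/m$ (type $\alpha$) or $0\le p_l\le1/m$ (type $\beta$). The smooth SVM losses have $c=1$ and $R=\frac12\|\mathbf p\|_2^2$. The entropy loss has type $\alpha$ and $c=0$, and its $R$ is the negative entropy of $(\mathbf p,1-\|\mathbf p\|_1)$.

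**Corollary 1.** *The smooth top-$m$ SVM loss of type $\beta$ is All-$k$ consistent. The smooth top-$m$ SVM loss of type $\alpha$ and the top-$m$ entropy loss are top-$k$ consistent if and only if $k\ge m$.*

**Necessity.** The next result does not assume that $R$ is convex.

**Theorem 3.** *Let $\Omega=\Delta_K$ and $\lambda>0$. The following are equivalent:*

1. *the loss is top-1 calibrated for every $c\ge0$;*
2. *the loss is All-$k$ consistent for every $c\ge0$;*
3. *$R$ is strictly convex.*

One might hope to replace the regularizer by a well-chosen uncertainty set. The next result rules this out.

**Theorem 4.** *Let $\lambda=0$ and $K\ge3$. For every $\Omega$ and $c$, the loss is not All-$k$ calibrated. Moreover, it is not top-$k$ calibrated for any $2\le k\le K-2$.*

### 3.4 The Adaptive LDR-KL Loss

For $\alpha,\lambda_0\in(0,\infty)$, the adaptive loss of Zhu et al. is
$$\psi^{\rm KL}_{\alpha,\lambda_0}(\mathbf f,y)=\max_{\lambda\ge0}\ \psi_\lambda^{\rm KL}(\mathbf f,y)-\frac\alpha2(\lambda-\lambda_0)^2 .$$
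Let $\operatorname{Var}(\mathbf p)$ be the variance of $\log p_Y$ for $Y\sim\mathbf p$, and put
$$V_K=\max_{\mathbf p\in\Delta_K}\big[\mathrm{KL}(\mathbf p)+\operatorname{Var}(\mathbf p)\big].$$
The maximum of $\operatorname{Var}$ alone was determined by Reeb and Wolf (2015).

**Theorem 5.** *(a) If $\alpha\lambda_0\ge V_K$, the adaptive loss is All-$k$ consistent for every $c\ge0$. Otherwise it fails to be top-1 calibrated for some $c\ge0$. The threshold satisfies*
$$\tfrac14\log^2(K-1)\le V_K\le\tfrac14\log^2K+2\log K+2 .$$
*(b) If $\alpha\lambda_0=2\log K$ and $K\ge1000$, the adaptive loss is not top-1 calibrated for any $c>0$.*

**Remark:** Part (b) shows that the hypothesis $c=0$ in Theorem 5 of Zhu et al. cannot be removed. Their experiments use $\alpha\lambda_0=2\log K$ and $c=0.1$. They also normalize the scores, which our statement does not model.

## 4. Conclusions

We determined the optimal top-$k$ guarantee of LDR-KL for $2\le k\le K/2$, characterized consistency under strictly convex regularization, and located the threshold for the adaptive loss. The optimal bound remains open for $k=1$ with $c>\lambda\log2$, and for $k>K/2$.

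## A. Proof for Theorem 1

Adding a margin $c$ changes the loss by at most $c$, so the case $c=0$ follows by continuity. Assume $c>0$, and put $\mathbf z=\theta\,\mathrm{softmax}(\mathbf f/\lambda)$. Then $\mathbf z$ ranges over all positive vectors with sum $\theta<1$, and
$$\psi(\mathbf f,y)=-\lambda\log\frac{z_y}{1-z_y}+\text{const}.\tag{2}$$
The map $T_a(z)=az/(1+(a-1)z)$ multiplies the odds $z/(1-z)$ by $a$. We use it to build a competitor to $\mathbf f$.

Let $\tau=(1-\kappa)/2=\min\{\theta/(2k),1/4\}$ and $d=\tau/(1-\tau)$. For $s\in(0,1)$, put
$$a=\frac{1+s}{1-ds},\qquad b=\frac{1-s}{1+ds},\qquad g=\sqrt{ab}.$$

**Lemma 1.** *Let $S$ be a top-$k$ set of $\mathbf z$. Let $D\subseteq S$ and $U\subseteq[K]\setminus S$ have the same size $r\ge1$. Then*
$$\sum_{y\in U}T_a(z_y)+\sum_{y\in D}T_b(z_y)+\sum_{y\notin U\cup D}T_g(z_y)\le\theta .$$

*Proof.* Write $\xi=a-1$, $\beta=1-b\in(0,1)$, $\eta=1-ab$ and $\mu(z)=z(1-z)$. The definitions give $1/\beta-1/\xi=2\tau$. Hence $\eta=\kappa\xi\beta$ and $\xi=\beta/(1-2\tau\beta)\le\beta/\kappa$, so
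$$\xi\beta/2\le\eta\le\beta^2 .$$

We need three estimates. The first is
$$E(u):=T_a(u)+T_b(u)-2u=\frac{2\xi\beta\,\mu(u)(\tau-u)}{(1+\xi u)(1-\beta u)}\le4\eta\,\mu(u)(\tau-u)_+ .\tag{3}$$
It holds because the denominator is positive and equals $1+\xi\beta u(2\tau-u)$, which is at least $1$ for $u\le\tau$.

The second follows from $1-g=\eta/(1+g)$:
$$z-T_g(z)=\frac{(1-g)\mu(z)}{1-(1-g)z}\ge\frac\eta2\,\mu(z).\tag{4}$$

For the third, let $u\le v$ with $\sigma=u+v\le1$, and define
$$G(u,v):=(v-T_b(v))-(u-T_b(u))=(v-u)\Big(1-\frac{b}{(1-\beta u)(1-\beta v)}\Big).$$
We have $(1-\beta u)(1-\beta v)\ge1-\beta\sigma$ and $\beta(1-\beta\sigma)\le\max\{1-\sigma,1/2\}$. Therefore
$$G(u,v)\ge(v-u)\frac{\beta(1-\sigma)}{1-\beta\sigma}\ge\eta(v-u)\min\{1,2(1-\sigma)\}.\tag{5}$$
When $v=1-u$, the product $(1-\beta u)(1-\beta v)$ equals $b+\beta^2\mu(u)$ and is at most $1$. This gives the additional bound $G(u,1-u)\ge\eta(1-2u)\mu(u)$.

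Let $u_1,\dots,u_r$ and $v_1,\dots,v_r$ be the entries of $\mathbf z$ on $U$ and on $D$, so that $u_i\le v_i$. The claim is equivalent to
$$\sum_iE(u_i)\le\sum_iG(u_i,v_i)+\sum_{y\notin U\cup D}\big(z_y-T_g(z_y)\big).\tag{6}$$

**Case 1: all entries on $S$ are at least $\tau$.** If $u_i\ge\tau$, then $E(u_i)\le0\le G(u_i,v_i)$. If $u=u_i<\tau$, then $v_i\in[\tau,1-u]$. The function $G(u,\cdot)$ is concave because $T_b$ is convex. Evaluating it at the two endpoints gives
$$G(u,v_i)\ge\eta\min\{\tau-u,\ (1-2u)\mu(u)\}\ge4\eta\,\mu(u)(\tau-u)\ge E(u).$$
Here we used $4\mu\le1$ and $\tau\le1/4$. This proves (6).

**Case 2: some entry on $S$ is below $\tau$.** Then all entries outside $S$ are below $\tau$. Put $t=\max_iu_i$ and $h=2\eta\mu(t)$, so that $h\le\min\{2\eta t,3\eta/8\}$. By (3), $E(u_i)\le2h(\tau-u_i)$. We bound each term on the right of (6).

- We have $G(u_i,v_i)\ge h(v_i-u_i)$ by (5). Indeed, if $k=1$, then $u_i+v_i\le1/2$. If $k\ge2$, another entry on $S$ is at least $t$, so $1-u_i-v_i\ge t$.
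- For $y\notin S\cup U$, (4) and $z_y\le1/4$ give $z_y-T_g(z_y)\ge hz_y$.
- If $y\in S\setminus D$, then $k\ge2$, so $2\tau=\theta/k\ge z_y/k$. At least $k$ other entries are at least $t$, so $1-z_y\ge kt$. Since $k\ge4(1-1/k)$, (4) gives
$$z_y-T_g(z_y)\ge\tfrac\eta2\,kt\,z_y\ge h(1-1/k)z_y\ge h(z_y-2\tau).$$

Summing these bounds and using $\theta\ge2k\tau$, the right side of (6) is at least
$$h\Big(\theta-2\sum_iu_i-2(k-r)\tau\Big)\ge2h\sum_i(\tau-u_i).\qquad\square$$

**The function $Z_\kappa$.** Put
$$A=\tfrac12\log\frac ab=\operatorname{artanh}s+\operatorname{artanh}(ds),\qquad B=-\log g=\tfrac12\log\frac{1-d^2s^2}{1-s^2},\qquad e(s)=\frac{(1-d)s}{1-ds^2}.$$
The function $e$ increases from $0$ to $1$. With $N=(1-s^2)(1-d^2s^2)$, direct computation gives
$$A'=\frac{(1+d)(1-ds^2)}N,\quad B'=\frac{(1-d^2)s}N,\quad \sinh A=\frac{(1+d)s}{\sqrt N},\quad\frac{e}{\sqrt{1-e^2}}=\frac{(1-d)s}{\sqrt N}.$$
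Thus $B'=eA'$, and so $(eA-B)'=Ae'$. Since $\kappa=(1-d)/(1+d)$, we also have $\sinh A=e/(\kappa\sqrt{1-e^2})$. Integrating from $s=0$ yields
$$e(s)A-B=Z_\kappa(e(s)).\tag{7}$$

**The bound.** Let $S$ and $S^*$ be top-$k$ sets of $\mathbf f$ and $\mathbf q$, with $\varepsilon=\varepsilon(S,\mathbf q)>0$. Apply Lemma 1 with $U=S^*\setminus S$ and $D=S\setminus S^*$. The transformed vector has sum at most $\theta$. Scaling it up to sum $\theta$ can only lower each loss in (2). Hence
$$\frac{\operatorname{Reg}(\mathbf f,\mathbf q)}{\lambda}\ge\sum_{y\in U}q_y\log a+\sum_{y\in D}q_y\log b+\sum_{y\notin U\cup D}q_y\log g=\varepsilon A-B .$$
Choose $s$ with $e(s)=\varepsilon$, or let $s\to1$ if $\varepsilon=1$. By (7), $\operatorname{Reg}(\mathbf f,\mathbf q)\ge\lambda Z_\kappa(\varepsilon)$. Jensen's inequality gives the stated bound.

**Optimality.** In the stated range, $K\ge2k$ and $\tau=\theta/(2k)$. Take one input and disjoint sets $U,D$ of size $k$. Let $q_y=(1+\varepsilon)/(2k)$ on $U$ and $q_y=(1-\varepsilon)/(2k)$ on $D$. Sending the other scores to $-\infty$ only lowers the risk, so we may delete those labels.

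The conditional risk is convex in $\mathbf f$. By (2), its $j$-th partial derivative is
$$-\frac{q_j}{1-z_j}+\frac{z_j}\theta\sum_y\frac{q_y}{1-z_y}.$$
So $\mathbf z$ is optimal whenever $q_j\propto z_j(1-z_j)$. Choose $s$ with $e(s)=\varepsilon$. The vector equal to $\tau(1+s)$ on $U$ and $\tau(1-s)$ on $D$ is then optimal, because
$$(1\pm s)(1\mp ds)=(1-ds^2)(1\pm\varepsilon).$$
Its odds are $a$ and $b$ times the odds of $\tau$. The constant vector $\tau\mathbf 1$ therefore has regret $\lambda(\varepsilon A-B)=\lambda Z_\kappa(\varepsilon)$. It is a limit of vectors whose unique top-$k$ set is $D$, and $\varepsilon(D,\mathbf q)=\varepsilon$. $\square$

**The case $k=1$, $K\ge4$, $\theta>1/2$.** Use four labels, and define $A,B$ with $d=\theta/(4-\theta)$. Let $\mathbf q$ be the distribution for which $\frac\theta4(1+s,1-s,1,1)$ is optimal. As $s\to0$, the constant vector with its tie broken toward label 2 has $\varepsilon=q_1-q_2\sim(1-d)s/2$. Its regret is
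$$\lambda[\varepsilon A-(q_1+q_2)B]\sim\frac{\lambda(1-d^2)s^2}4\sim\frac{2\lambda\varepsilon^2}{2-\theta}.$$
Since $Z_{1/2}(\varepsilon)\sim\varepsilon^2$, the bound is within a factor $2$ of optimal.

## B. Proof for Theorem 2 and Corollary 1

**Existence of a modulus.** Let $\delta_0(r)$ be the smaller of $1$ and
$$\inf\big\{R(\mathbf p)+R(\mathbf p')-2R(\tfrac{\mathbf p+\mathbf p'}2):\ \mathbf p,\mathbf p'\in\Omega,\ \|\mathbf p-\mathbf p'\|_1\ge r\big\}.$$
This function is nondecreasing, and it is positive for $r>0$ by compactness. Comparing the maximizer $\nabla\Phi(\mathbf u)$ with its midpoint with $\mathbf p$ proves (1) with $\delta_0$ in place of $\delta$. The convex function $\delta(r)=\frac12\int_0^r\delta_0$ is at most $\delta_0(r)$ for $r\le2$, so it is a modulus.

Let $W$ be the maximum value in the definition of $\mathbf p^{(k)}$.

**Step 1: if $\mathbf p^{(k)}=\mathbf 0$, calibration fails.** In this case $\mathbf 0\in\Omega$, so $\psi\ge-\lambda R(\mathbf 0)=W$. Let $\mathbf f^M$ equal $0$ on $[k+1]$ and $-M$ elsewhere. By compactness, $\psi(\mathbf f^M,y)\to W$ for $y\le k+1$ as $M\to\infty$.

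Take $\mathbf q$ supported on $[k+1]$ with distinct entries there. Then $\operatorname{Reg}(\mathbf f^M,\mathbf q)\to0$, although $\mathbf f^M$ has a top-$k$ set that omits the most likely label.

**Step 2: if $\mathbf p^{(k)}\ne\mathbf 0$, then $\rho_k>0$.** By uniqueness, coordinates $2,\dots,k+1$ of $\mathbf p^{(k)}$ are equal. Coordinate 1 is no larger, since otherwise a swap would give a second maximizer. Thus $p_2^{(k)}>0$.

Take $\mathbf u$ as in the definition of $\rho_k$, with $u_2\ge\dots\ge u_K$ without loss of generality. For $\mathbf p=\nabla\Phi(\mathbf u)$,
$$u_2\|\mathbf p\|_1-\lambda R(\mathbf p)\ge\Phi(\mathbf u)\ge W+(u_2-c)p_2^{(k)} .$$
Whenever $\|\mathbf p\|_1\le p_2^{(k)}$, this gives $c\|\mathbf p\|_1-\lambda R(\mathbf p)\ge W$. If $\rho_k=0$, passing to the limit gives $\mathbf 0\in\Omega$ and $-\lambda R(\mathbf 0)\ge W$. This contradicts the uniqueness of $\mathbf p^{(k)}$.

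**Step 3: a descent direction.** Suppose a differentiable convex function $F$ is invariant under swapping coordinates $i$ and $j$. Then
$$x_i\le x_j\ \Longrightarrow\ \partial_iF(\mathbf x)\le\partial_jF(\mathbf x).\tag{8}$$
For $x_i<x_j$, apply monotonicity of the gradient to $\mathbf x$ and its swap. For $x_i=x_j$, use symmetry.

Let $S,S^*$ be top-$k$ sets of $\mathbf f,\mathbf q$, and let $\varepsilon=\varepsilon(S,\mathbf q)>0$. Match the labels $i\in S^*\setminus S$ bijectively with the labels $j\in S\setminus S^*$. Each pair satisfies $f_i\le f_j$ and $q_i\ge q_j$.

Fix a pair, and let $\mathbf p$ be the maximizer defining $\psi(\mathbf f,i)$. Then $\nabla\psi(\mathbf f,i)=\mathbf p-\|\mathbf p\|_1\mathbf e_i$. Applying (8) to $\Phi$ gives $p_i\le p_j$. All $k$ labels in $S$ score at least $f_i$, so $\|\mathbf p\|_1\ge\rho_k$.

The function $L(\cdot,\mathbf q)-(q_i-q_j)\psi(\cdot,i)$ is convex and invariant under swapping $i$ and $j$. Applying (8) to it gives
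$$(\partial_i-\partial_j)L(\mathbf f,\mathbf q)\le(q_i-q_j)(p_i-p_j-\|\mathbf p\|_1)\le-\rho_k(q_i-q_j).$$
Let $\mathbf w$ be the sum of $\mathbf e_i-\mathbf e_j$ over all pairs. Then $\|\mathbf w\|_\infty=1$ and $\langle\nabla L(\mathbf f,\mathbf q),\mathbf w\rangle\le-\rho_k\varepsilon$.

**Step 4: the bound.** Applying (1) to the maximizer at $\mathbf u+\mathbf h$ yields
$$\Phi(\mathbf u+\mathbf h)\le\Phi(\mathbf u)+\langle\nabla\Phi(\mathbf u),\mathbf h\rangle+\sup_{r\ge0}\big[r\|\mathbf h\|_\infty-\lambda\delta(r)\big].$$
Replacing $\mathbf f$ by $\mathbf f+t\mathbf w$, with $t\ge0$, changes the argument of $\Phi$ by $\mathbf h=t(\mathbf w-w_y\mathbf 1)$. Since $\|\mathbf h\|_\infty\le2t$,
$$\operatorname{Reg}(\mathbf f,\mathbf q)\ge t\rho_k\varepsilon-\sup_{r\ge0}[2tr-\lambda\delta(r)].$$
Choose $2t/\lambda\in\partial\delta(\rho_k\varepsilon/2)$. The right side then equals $\lambda\delta(\rho_k\varepsilon/2)$. Jensen's inequality gives the bound, hence consistency and calibration.

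If $\Omega=\Delta_K$, then $\rho_k=1$ and $\Phi(\mathbf u+s\mathbf 1)=\Phi(\mathbf u)+s$. We may then use $\mathbf h=t\mathbf w$ in the remainder term, which removes the factor $2$. $\square$

**Proof of Corollary 1.** Delete the weight of the true label, so that $\Phi$ is a symmetric function of the other $K-1$ arguments. Steps 1–4 hold with that weight read as $0$. The loss is still equivariant under relabeling, and the comparisons $p^{(k)}_1\le p^{(k)}_2$ and $p_i\le p_j$ become trivial. Now $\mathbf p^{(k)}$ maximizes $c\|\mathbf p\|_1-\lambda R(\mathbf p)$ over feasible vectors supported on $k$ given coordinates.

For all three losses this objective is $0$ at $\mathbf 0$ and positive at small nonzero feasible vectors. For type $\beta$, such vectors exist for every $k$. For type $\alpha$, they exist exactly when $k\ge m$. $\square$

## C. Proof for Theorem 3

Statement 3 implies statement 2 by Theorem 2, and statement 2 implies statement 1. For $J\subseteq[K]$, let $\Delta_J$ be the face of distributions supported in $J$.

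**Lemma 2.** *Let $\Omega=\Delta_K$ and $\mathbf u\in\mathbb R^J$. Let $i\ne j$ in $J$ satisfy $u_j=\max_lu_l=u_i+c$. Suppose that $\mathbf p$ and $\mathbf p'$ both maximize $\langle\cdot,\mathbf u\rangle-\lambda R$ over $\Delta_J$, and that $p_j-p_i\ne p'_j-p'_i$. Then the loss with margin $c$ is not top-1 calibrated.*

*Proof.* Let $\Phi_J$ be $\Phi$ with the maximum restricted to $\Delta_J$. For $y\in J$, put $\psi_J(\mathbf f,y)=\Phi_J(\mathbf f-c\mathbf e_y)+c-f_y$. Then $\psi\ge\psi_J$, with equality in the limit as the scores outside $J$ tend to $-\infty$. So it suffices to find $\mathbf q\in\Delta_J$ and a minimizer of the $\psi_J$-risk that gives a top score to a label that is not most likely.

Let $\mathbf f=\mathbf u+c\mathbf e_i$, so that $f_i=f_j=\max_lf_l$. Define the rows $P^y$ of a stochastic matrix as follows, where "swap" exchanges coordinates $i$ and $j$.

- $P^i=\mathbf p$, and $P^j$ is the swap of $\mathbf p'$.
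- For other $y\in J$, $P^y$ is the average of a maximizer at $\mathbf f-c\mathbf e_y$ and its swap.

By symmetry, $P^y-\mathbf e_y\in\partial\psi_J(\mathbf f,y)$ for every $y\in J$. Let $\mathbf q$ be a stationary distribution of this matrix. Then $\sum_yq_y(P^y-\mathbf e_y)=\mathbf 0$, so $\mathbf f$ minimizes the risk under $\mathbf q$. Subtracting coordinates $i$ and $j$ of this equation gives
$$q_i(1+p_j-p_i)=q_j(1+p'_j-p'_i).$$
This excludes $q_i=q_j>0$. Hence one of the top-scoring labels $i,j$ is not most likely. $\square$

Assume statement 1. Suppose that some $J$ and $\mathbf u$ admit two distinct maximizers $\mathbf p,\mathbf p'$, and choose $j$ with $u_j$ maximal. The vector $\mathbf p-\mathbf p'$ is nonzero and sums to zero, so its coordinate at some $i\in J$ differs from its coordinate at $j$. Lemma 2 with $c=u_j-u_i$ gives a contradiction. Thus maximizers are unique on every face.

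Now let $\mathbf p$ have support $J$. The convex envelope of $\lambda R|_{\Delta_J}$ has a subgradient $\mathbf u$ at the relative interior point $\mathbf p$. By compactness and Carathéodory's theorem, $\mathbf p$ is then a convex combination of maximizers of $\langle\cdot,\mathbf u\rangle-\lambda R$. So $\mathbf p$ is the unique maximizer, that is,
$$\lambda R(\mathbf p')>\lambda R(\mathbf p)+\langle\mathbf u,\mathbf p'-\mathbf p\rangle\qquad\text{for all }\mathbf p'\in\Delta_J\setminus\{\mathbf p\}.$$
Every segment in $\Delta_K$ with $\mathbf p$ in its relative interior lies in $\Delta_J$. Averaging the inequality over the endpoints of such a segment proves strict convexity. $\square$

## D. Proof for Theorem 4

Suppose first that all elements of $\Omega$ are multiples of $\mathbf 1$. Then $\mathbf 0\in\Omega$, and for some $t\ge0$,
$$\psi(\mathbf f,y)=t\Big(\sum_lf_l-Kf_y+(K-1)c\Big)_+ .$$
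For large $M$, the scores $(0,\dots,0,-M)$ have zero loss on the first $K-1$ labels. Take $\mathbf q$ supported on those labels, with distinct entries there. Calibration then fails for every $k\le K-2$.

Otherwise there is $\mathbf p\in\Omega$ with $p_2\ne p_3$. Take $\mathbf f=c\mathbf e_1$. For label 1 the argument of $\Phi$ is $\mathbf 0$, so $\mathbf p$ is a maximizer.

For label 2 the argument is $(2c,0,c,\dots,c)$. Since $\Omega\ne\{\mathbf 0\}$ is symmetric, some maximizer has first coordinate $a>0$. By averaging, we may assume that its coordinates $3,\dots,K$ have a common value $b$. For the other labels $y\ge3$, use the corresponding permutations of this maximizer.

Define a probability vector by
$$q_1=\frac a{a+\sum_{l\ge2}p_l},\qquad q_l=\frac{q_1p_l+b(1-q_1)}{a+(K-1)b}\quad(l\ge2).$$
The chosen maximizers give a subgradient of $L(\cdot,\mathbf q)$ at $\mathbf f$. Its coordinate $l\ge2$ is
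$$q_1p_l+b(1-q_1-q_l)-q_l(a+(K-2)b)=0 .$$
Its coordinates sum to zero, so it vanishes and $\mathbf f$ is optimal. However, $q_2\ne q_3$ while $f_2=\dots=f_K$. For each $2\le k\le K-1$, some top-$k$ set of $\mathbf f$ contains the less likely of labels $2,3$ and omits the other. $\square$

## E. Proof for Theorem 5

Exchanging the two maxima shows that the adaptive loss is an LDR loss on $\Delta_K$ with regularization parameter $1$ and
$$R(\mathbf p)=\min_{\lambda\ge0}\Big[\lambda\,\mathrm{KL}(\mathbf p)+\frac\alpha2(\lambda-\lambda_0)^2\Big]=\frac{\alpha\lambda_0^2}2-\frac{(\alpha\lambda_0-\mathrm{KL}(\mathbf p))_+^2}{2\alpha}.$$
Suppose $\mathrm{KL}(\mathbf p)<\alpha\lambda_0$. Let $\mathbf h$ sum to zero and vanish outside the support of $\mathbf p$. With sums taken over that support,
$$\alpha\,\frac{d^2}{dt^2}R(\mathbf p+t\mathbf h)\Big|_{t=0}=(\alpha\lambda_0-\mathrm{KL}(\mathbf p))\sum_l\frac{h_l^2}{p_l}-\Big(\sum_lh_l\log p_l\Big)^2 .\tag{9}$$
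By Cauchy–Schwarz, the last square is at most $\operatorname{Var}(\mathbf p)\sum_lh_l^2/p_l$. Equality holds for $h_l=p_l(\log p_l-\sum_yp_y\log p_y)$. Hence (9) is nonnegative for all such $\mathbf h$ exactly when
$$\mathrm{KL}(\mathbf p)+\operatorname{Var}(\mathbf p)\le\alpha\lambda_0.\tag{10}$$

**Part (a).** By Theorem 3, it suffices to show that $R$ is strictly convex exactly when $\alpha\lambda_0\ge V_K$. Note that $V_K>\log K$, as $\mathbf p=(1-s,s,0,\dots,0)$ shows for small $s>0$.

Suppose $\alpha\lambda_0\ge V_K$. Along any maximal open chord of $\Delta_K$, expression (9) is analytic and nonnegative. It tends to infinity at the endpoints, since $\alpha\lambda_0-\mathrm{KL}\ge V_K-\log K>0$ and $1/p_l$ dominates $\log^2p_l$. Its zeros are therefore isolated, and $R$ is strictly convex.

Suppose $\alpha\lambda_0<V_K$. Then (10) fails at some interior point with $\mathrm{KL}(\mathbf p)\ne\alpha\lambda_0$. If $\mathrm{KL}(\mathbf p)<\alpha\lambda_0$, then (9) is negative for some $\mathbf h$. If $\mathrm{KL}(\mathbf p)>\alpha\lambda_0$, then $R$ is locally constant. In both cases $R$ is not strictly convex.

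For the lower bound on $V_K$, give mass $1/2$ to one label and spread the rest uniformly. Then $\operatorname{Var}(\mathbf p)=\frac14\log^2(K-1)$.

For the upper bound, put $X=-\log p_Y\ge0$. We have $\Pr(X>\log K+t)\le e^{-t}$ and $|X-\frac12\log K|\le\frac12\log K+(X-\log K)_+$. Thus $\operatorname{Var}(\mathbf p)\le\frac14\log^2K+\log K+2$. Adding $\mathrm{KL}(\mathbf p)\le\log K$ completes the proof.

**Part (b).** Fix $c>0$, and let $\mathbf u=(-c,0,-M,\dots,-M)$ with $M\ge0$. Every maximizer of $\langle\mathbf p,\mathbf u\rangle-R(\mathbf p)$ has the form $\mathbf p=\mathrm{softmax}(\mathbf u/\lambda)$, where $\lambda=\lambda_0-\mathrm{KL}(\mathbf p)/\alpha\in[\lambda_0/2,\lambda_0]$. The difference
$$p_2-p_1=\frac{1-e^{-c/\lambda}}{1+e^{-c/\lambda}+(K-2)e^{-M/\lambda}}$$
is strictly decreasing in $\lambda$. So if some $M$ admits two distinct maximizers, Lemma 2 proves the claim.

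Suppose instead that the maximizer is unique for every $M$. By compactness it is continuous in $M$. The mass $p_1+p_2$ is at most $2/K$ at $M=0$ and tends to $1$ as $M\to\infty$. Hence it equals $3/4$ for some $M$. This maximizer is interior, so the second-order condition gives (10).

At this point $p_l=1/(4(K-2))$ for $l\ge3$. Also, the mean of $\log p_Y$ given $Y\in\{1,2\}$ is at least $\log(3/8)$. Bounding the variance below by the variance between these two groups of labels, we obtain
$$\mathrm{KL}(\mathbf p)+\operatorname{Var}(\mathbf p)-2\log K\ \ge\ \frac34\log\frac{3K}8-\frac{\log4}4+\frac3{16}\log^2\frac{3(K-2)}2-2\log K .$$
At $K=1000$ the right side exceeds $4.44-0.35+10.02-13.82>0$. For $K\ge1000$, its derivative with respect to $\log K$ is at least $\frac38\log\frac{3(K-2)}2-\frac54>0$. So it is positive for all $K\ge1000$, which contradicts (10). $\square$
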